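# Sharp Grid-Size Bounds for Gradient Descent on Kolmogorov–Arnold Networks: $p^{k+3}$ Samples without Privacy, $p^k$ with It

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov–Arnold Networks (KANs) gain expressive power as their spline grid is refined, but existing risk bounds for gradient descent (GD) treat the number $p$ of basis functions as a constant. We determine the dependence on $p$ for the two-layer model and Gaussian initialization of Wang, Zhou, Liznerski and Kloft, with cubic splines. The answer is governed by the interaction order $k$ of the labels. For a fixed distribution in dimension $d\ge k+4$, the neural tangent kernel (NTK) margin is of order $p^{-(k+1)/2}$, and wide networks trained by GD have sample complexity $\widetilde\Theta(p^{k+3})$. The lower bound covers mini-batches, early stopping, and the step sizes and widths of the existing analyses. Differentially private GD, run on the same network from the same initialization, has sample complexity $\widetilde\Theta(p^k/\epsilon)$. On fine grids, privacy noise therefore *lowers* the number of samples needed by a factor of $p^3$.

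## 1 Introduction

KANs [4] place a trainable spline on every edge. This gives them a size parameter that multilayer perceptrons lack: the number $p$ of B-splines per edge. Their approximation guarantees are obtained by letting $p$ grow.

Wang et al. [1] proved the first risk bounds for KANs trained by GD and by its differentially private variant (DP-GD). With NTK margin $\gamma$, they obtain the rates $\widetilde O(1/(\gamma^4n))$ and $\widetilde O(\sqrt d/(\gamma^4n\epsilon))$. A follow-up [2] improves the first to $\widetilde O(1/(\gamma^2n))$ for every batch size.

Both papers hide $p$ twice, in their constants and in $\gamma$. The margin is measured numerically in [1] on multi-interval, XOR-gap and checkerboard-gap data with nuisance coordinates, but its dependence on the grid is not determined. We ask how far these guarantees can be improved once the grid is counted. Our contributions are the following.

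- *The exact order of the NTK margin.* Labels of interaction order $k$ have population margin $\gamma\asymp p^{-(k+1)/2}$ (Theorem 4.1).
- *Matching bounds for GD.* The worst-case risk is $\widetilde\Theta(p^{k+3}/n)=\widetilde\Theta(p^2/(\gamma^2n))$. On the checkerboard, until $n$ nearly reaches $p^{k+3}$, no iterate does asymptotically better than the zero predictor (Theorems 4.2 and 4.3).
- *Matching bounds for DP-GD.* The worst-case test error is $\widetilde\Theta(p^k/(n\epsilon))$ (Theorems 4.4 and 4.5). On XOR-gap data, private training needs about $p^2$ samples and non-private training about $p^5$.

**Organization:** Section 2 defines the model and the interaction order. Section 3 summarizes the results and Section 4 states them. Sections 5–7 discuss implications, related work and limitations. All proofs are in the appendix.

## 2 KANs on Fine Grids: A Primer

### 2.1 Two-layer KANs with cubic B-splines

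Divide $[-1,1]$ into $p-3$ *cells* of length $h=2/(p-3)$. Let $B$ be the cardinal cubic B-spline supported on $[-2,2]$. For $l\in[p]$ put $\tau_l=-1+(l-2)h$ and $b_l(v)=B((v-\tau_l)/h)$, and write $b=(b_1,\dots,b_p)$. For $x\in[-1,1]^d$ and $z\in\mathbb R$ define
$$u(x)=d^{-1/2}\big(b(x_1),\dots,b(x_d)\big)\in\mathbb R^{dp},\qquad g(z)=b(\tanh z)\in\mathbb R^p .$$
The network of [1], which follows [5], is
$$f_\Theta(x)=\frac1{\sqrt m}\sum_{j=1}^m\big\langle \mathbf c_j,\ g(\mathbf a_j\cdot u(x))\big\rangle,\qquad \Theta=(\mathbf a,\mathbf c).$$
The initial point $\Theta_0$ has independent $N(0,1)$ entries, and both layers are trained. We write $f_0=f_{\Theta_0}$. Gradients are taken with respect to $\Theta$.

### 2.2 Interaction order

The next definition is a continuous version of the order of a predicate in Minsky and Papert [18].

**Definition 2.1.** A distribution $P$ on $[-1,1]^d\times\{\pm1\}$ has *order $k$* if both of the following hold.

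**(U)** There is a function $F(x)=\sum_{J\subset[d],|J|=k}F_J(x_J)$, with each $F_J$ continuous, such that $yF(x)\ge2$ almost surely.

**(L)** There are finitely many distinct closed boxes $Q_\alpha=\prod_iI_{\alpha,i}$ of positive volume, and nonzero weights $\nu_\alpha$ with $\sum_\alpha|\nu_\alpha|=1$, such that:

1. for each $i$, any two of the intervals $I_{\alpha,i}$ are equal or disjoint;
2. $\sum_\alpha\nu_\alpha\Phi\big((I_{\alpha,i})_{i\in J}\big)=0$ for every $J$ with $|J|<k$ and every function $\Phi$;
3. on $Q_\alpha$, the measure $P(dx,\,y=\operatorname{sign}\nu_\alpha)$ has density bounded away from zero.

Condition (U) says that $k$-way interactions suffice, and (L) certifies that lower-order interactions do not.

Every uniform distribution on finitely many labelled boxes satisfying item 1, with both labels present, has an order. To see this, take the least $k$ for which a sum of functions of $k$ intervals has the correct sign on every box. Gordan's theorem of the alternative, applied at $k-1$, then supplies $\nu$.

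**Example (checkerboard).** Let $x$ be uniform on the points of $[-d^{-1/2},d^{-1/2}]^d$ with $|x_i|\ge1/(2\sqrt d)$ for all $i\le k$, and let $y=\prod_{i\le k}\operatorname{sign}x_i$. This distribution has order $k$, with $\nu_\alpha=\pm2^{-k}$. It satisfies the normalization $\|x\|_2\le1$ of [1]. The case $k=2$ is XOR-gap data.

## 3 Overview of Our Results

**Theorem 3.1 (Informal version of Theorems 4.1–4.5).** *Fix a distribution of order $k$ with bounded density in dimension $d\ge k+4$. For wide networks, up to logarithmic factors, the following orders are exact as $p\to\infty$.*

| | Order $k$ | Multi-interval | XOR-gap |
|---|---|---|---|
| NTK margin | $p^{-(k+1)/2}$ | $p^{-1}$ | $p^{-3/2}$ |
| Samples for small constant error, GD | $p^{k+3}$ | $p^4$ | $p^5$ |
| Samples for small constant error, DP-GD | $p^k/\epsilon$ | $p/\epsilon$ | $p^2/\epsilon$ |

### Comparison to Prior Work

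**Generalization bounds.** The appendix of [1] has a prefactor of order at least $p^3$, so its bound becomes at best $p^{2k+5}/n$ on these distributions. The bound of [2] is stated for constant $p$. We show that a bound of its form, $A(p)/(\gamma^2n)$, requires $A(p)=\widetilde\Omega(p^2)$, and that the resulting rate is attained.

**Range of parameters.** The general theorems of [1, 2] require $\eta=O(p^{-3})$. They also require a width exceeding $p^3\gamma^{-6}\asymp p^{3k+6}$ by a factor that grows with $p$. Our lower bound holds throughout this range.

**Utility bounds.** In [1, 3], privacy adds an error term and imposes an upper limit on the width. Those algorithms project onto a small ball around $\Theta_0$. We clip gradients and do not project, which lets the noise move the first layer far from its initial value. The width then has no upper limit, and the noise helps.

## 4 Preliminaries and Main Results

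### 4.1 Preliminaries

Let $\ell(z)=\log(1+e^{-z})$. For a data distribution, write
$$\mathcal L(\Theta)=\mathbb E\,\ell(yf_\Theta(x)),\qquad \operatorname{err}(\Theta)=\Pr(yf_\Theta(x)\le0).$$
Since $\mathcal L\ge(\log2)\operatorname{err}$, lower bounds on the error also apply to the logistic risk. The sample $S$ consists of $n\ge3$ independent draws, and $\mathcal L_S$ is the empirical risk. The population NTK margin is
$$\gamma=\sup_{\|\Delta\|\le1}\ \operatorname*{ess\,inf}_{(x,y)}\ y\langle\nabla f_0(x),\Delta\rangle .$$

Throughout, fix $k\ge1$, $d\ge k+4$, and a distribution $P$ of order $k$ whose input marginal has a bounded density. Let $\mathcal P_F$ be the class of all distributions with $yF(x)\ge2$ almost surely.

Fix a point $(x^\circ,y^\circ)$ with $y^\circ F(x^\circ)\ge2$. For $\pi\in(0,1]$, let $P_\pi$ draw from $P$ with probability $\pi$ and return $(x^\circ,y^\circ)$ otherwise. Thus $P_1=P$ and $P_\pi\in\mathcal P_F$.

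The positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$, $P$ and the objects in Definition 2.1. We always assume that $p$ exceeds such a constant.

### 4.2 The NTK Margin

**Theorem 4.1 (Population and sample margins).** *Let $m\ge p^{2k+7}$ and $n\le p^{k+3}$. With probability $1-O(p^{-1/2})$:*

*(a) every $P_\pi$ has margin $\gamma\asymp p^{-(k+1)/2}$;*

*(b) every labelling of $n$ inputs drawn from $P$ has NTK margin at least $cp/\sqrt n$.*

The two scales meet at $n\asymp p^{k+3}$. The next two theorems show that this is where GD begins to generalize.

### 4.3 Generalization of GD

GD is the iteration $\Theta_{t+1}=\Theta_t-\eta\nabla\mathcal L_S(\Theta_t)$. Mini-batch GD replaces $S$ at each step by an arbitrary nonempty subsample.

**Theorem 4.2 (GD: lower bound).** *There is $c>0$ with the following property. Let the data distribution be $P_\pi$, let $m\ge p^{2k+7}$, and suppose that*
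$$(1+\pi n)\log^2(pT)\le c\,p^{k+3}.$$
*Run GD or mini-batch GD with $\eta\le(p\log p)^{-2}$. For full-batch GD with $\pi=1$, any $\eta\le\min\{1,cn/p^2\}$ is also allowed. Then, with probability at least $c$,*
$$\min_{t\le T}\operatorname{err}(\Theta_t)\ge c\pi .$$
*If the data follow the checkerboard and $n\log^2(pT)=o(p^{k+3})$, then with probability $1-o(1)$,*
$$\min_{t\le T}\mathcal L(\Theta_t)\ge\log2-o(1).$$

**Theorem 4.3 (GD: upper bound).** *Let the data distribution belong to $\mathcal P_F$. Put $\Lambda=\log(pnT)$, and assume $m\ge p^{2k+7}\Lambda^5$ and $\eta\le(p\log p)^{-2}$. With probability $1-O(1/p)$, GD satisfies*
$$\frac1T\sum_{t<T}\mathcal L(\Theta_t)\lesssim\frac{\Lambda^2p^{k+1}}{\eta T}+\frac{\Lambda^6p^{k+3}}n .$$

*Discussion of Results.* Taking $\pi=1$ gives the threshold $p^{k+3}$ for one fixed distribution. Taking $\pi\asymp p^{k+3}/(n\log^2(pT))$ shows that the rate $p^{k+3}/n$ is also tight over $\mathcal P_F$ for larger $n$. Longer training helps only through $\log T$.

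**Remark (Key proof idea).** The kernel is of order $p^2$ on the diagonal and $O(1/p)$ between separated inputs. A $k$-way contrast vanishes unless two inputs nearly share a cell in $k$ coordinates, which has probability $O(p^{-k})$. Learning the labels therefore costs squared distance $p^{k+1}$ in parameter space, while memorizing the sample costs $n/p^2$. Up to logarithms, GD travels no farther than the cheaper solution requires.

### 4.4 Differentially Private Gradient Descent

Let $\epsilon\le1$ and $\delta\le1/e$. Two samples are neighbors if they differ in one point. Put
$$\mu=\frac{\epsilon}{8\sqrt{\log(1/\delta)}},\qquad \sigma=\frac{\sqrt T}{n\mu}.$$
For $G\ge1$, let $\operatorname{clip}_G$ shrink the $\mathbf a$-block of a gradient to norm $G$ if it is longer, as in [14]. The $\mathbf c$-block always has norm at most $1$. DP-GD is
$$\Theta_{t+1}=\Theta_t-\eta\Big(\frac1n\sum_{(x,y)\in S}\operatorname{clip}_G\nabla\ell\big(yf_{\Theta_t}(x)\big)+\xi_t\Big).$$
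The entries of the $\xi_t$ are independent, with law $N(0,G^2\sigma^2)$ in the $\mathbf a$-block and $N(0,\sigma^2)$ in the $\mathbf c$-block. As in [1], each layer receives noise in proportion to its sensitivity bound.

**Theorem 4.4 (DP-GD: privacy and utility).** *The trajectory of DP-GD is $(\epsilon,\delta)$-DP. Suppose that the data distribution belongs to $\mathcal P_F$ and that $n\mu\ge p^k$. Put $\Lambda=\log(pn)$, and take*
$$p\Lambda\le G\le pn,\qquad\eta=G^{-2},\qquad T=\lfloor G^2n\mu\rfloor,\qquad m\ge(pn)^C.$$
*Then*
$$\frac1T\sum_{t<T}\mathbb E\operatorname{err}(\Theta_t)\lesssim\Lambda^4\Big(\frac{p^k}{n\mu}+\frac1{G^2}\Big)+\delta .$$

**Theorem 4.5 (DP-GD: lower bound).** *There is $c>0$ with the following property. If the data distribution is $P_\pi$ and $\pi n\mu\le cp^k$, then for all $\eta>0$, $G\ge1$ and $t\le T$,*
$$\liminf_{m\to\infty}\mathbb E\operatorname{err}(\Theta_t)\ge c\pi .$$

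*Discussion of Results.* With $G=pn$ and $\delta\le1/n$, the upper and lower bounds on the worst-case error agree up to the factor $\Lambda^4$.

For a direct comparison with GD, take the checkerboard, a fixed $\epsilon$, $\delta=1/n$, and $n=\lfloor p^{k+\beta}\rfloor$ with $0<\beta<3$. At every width $m\ge p^C$, the expected error of DP-GD tends to zero. At the same width, every one of the first $\exp(p^{1-\beta/3})$ iterates of GD has risk at least $\log2-o(1)$, with probability tending to one.

**Remark (Key proof idea).** The gain has two sources. First, the noise drives $\tanh$ into saturation, where eight boundary splines do the work that previously needed all $p$. This lowers the squared cost of learning from $p^{k+1}$ to $p^k$. Second, privacy rules out memorization, which removes the factor $p^2$. The features change substantially during training, so we build the reference point from the noise path itself.

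## 5 Practical Implications

**A sample margin does not certify alignment with the data.** For $n\ll p^{k+3}$, even random labels have a sample margin far above the population margin of the true labels. Margin measurements such as those in [1] should be compared with a shuffled-label baseline.

**Early stopping does not repair a grid that is too fine.** Theorem 4.2 holds for the best iterate. Grid size and initialization must be chosen together.

These conclusions are asymptotic in $p$. We report no experiments.

## 6 Related Work

**Grid size in KANs.** Wang, Siegel, Liu and Hou [6] analyze the conditioning of single-layer KANs and observe reduced spectral bias. Rigas et al. [7] find empirically that initializations which shrink with the grid size perform better. Neither derives sample-complexity exponents for training.

**Kernel barriers.** Ghorbani et al. [8] show that kernel methods learn polynomial degrees one at a time as the dimension grows. Haas et al. [9] show how a narrow spike in a kernel absorbs training labels. Both ideas inform our lower bound. Here the dimension is fixed, the spike is produced by the standard initialization, and the bound concerns finite networks trained on the logistic loss.

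**Benefits of privacy noise.** Shi et al. [10] show that DP-GD can generalize better than GD for two-layer convolutional networks on a signal-plus-noise model. Our separation has matching bounds for both algorithms and holds for every distribution admitted in Section 4.1. Song et al. [11] show that unprojected DP-GD can avoid dependence on the number of parameters in generalized linear models. Subtracting noise from the iterates is also used in [3].

## 7 Conclusion and Limitations

For wide two-layer KANs, grid refinement costs $p^{k+3}$ samples under GD and $p^k/\epsilon$ under DP-GD. This compares two algorithms; a non-private learner could add the same noise.

Our results assume $d\ge k+4$, unit Gaussian initialization and no residual branch, and we do not track the dependence on $d$. The lower bound for GD does not cover narrow networks or arbitrarily large steps. The lower bound for DP-GD concerns the limit of large width. Extending the exponents to deeper KANs remains open.

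# Appendix

## A Useful Lemmas

We use the following standard facts. For $v\in[-1,1]$, the vector $b(v)$ is nonnegative. It and its first two derivatives are supported on the at most four indices with $|\tau_l-v|<2h$. Moreover,
$$\sum_lb_l(v)=1,\qquad\sum_l\tau_lb_l(v)=v.\tag{1}$$
Hence $\|b(v)\|\in[1/2,1]$, and this norm depends only on the position of $v$ within its cell. Also $b(v)\perp b(v')$ when $|v-v'|\ge4h$, and
$$\|g(z)\|_1=1,\qquad\|g'(z)\|_1\le Cp,\qquad\|g''(z)\|_1\le Cp^2.$$
Write $s(x)=\|u(x)\|\in[1/2,1]$ and $\rho(x,x')=\langle u(x),u(x')\rangle/(s(x)s(x'))\in[0,1]$.

**Lemma A.1.** *We have $\|g'(z)\|\ge cp\operatorname{sech}^2z$ and $1-\rho(x,x')^2\ge c\min\{1,p^2\|x-x'\|_\infty^2\}$.*

*Proof.* Differentiating (1) gives $\sum_l(\tau_l-v)b_l'(v)=1$. By Cauchy–Schwarz, $\|b'(v)\|\ge1/(4h)$, which proves the first claim.

For any coordinate $i$, put $v=x_i$ and $v'=x_i'$. Then
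$$1-\rho^2=s(x)^{-2}\min_\lambda\|u(x)-\lambda u(x')\|^2\ge d^{-1}\min_\lambda\|b(v)-\lambda b(v')\|^2 .$$
If $|v-v'|\ge4h$, the last minimum is at least $1/4$. Otherwise, let $w_l=\tau_l-v'$ on the supports of $b(v)$ and $b(v')$, and let $w_l=0$ elsewhere. Then $\|w\|\le Ch$, and (1) gives $\langle w,b(v)-\lambda b(v')\rangle=v-v'$. Cauchy–Schwarz completes the proof. ∎

**Lemma A.2 (Local linearity).** *For $Z=(\mathbf a,\mathbf c)$ put $H(Z)=Cp^2(1+\|\mathbf c\|_\infty)/\sqrt m$. For all $x$ and $\Delta$,*
$$\|\nabla f_{Z+\Delta}(x)-\nabla f_Z(x)\|\le H(Z)\|\Delta\|,$$
$$|f_{Z+\Delta}(x)-f_Z(x)-\langle\nabla f_Z(x),\Delta\rangle|\le\tfrac12H(Z)\|\Delta\|^2 .$$
*If the entries of $\mathbf c$ are centered Gaussians of variance at most $2$, then with probability at least $1-\beta$,*
$$H(Z)\le Cp^2\sqrt{\log(mp/\beta)/m},\qquad\sup_x\|\nabla f_Z(x)\|\le Cp\sqrt{\log(p/\beta)} .$$

*Proof.* With $z_j=\mathbf a_j\cdot u(x)$,
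$$\partial_{\mathbf c_j}f=g(z_j)/\sqrt m,\qquad\partial_{\mathbf a_j}f=\langle\mathbf c_j,g'(z_j)\rangle\,u(x)/\sqrt m .$$
The perturbed preactivation $z_j'$ satisfies $|z_j'-z_j|\le\|\Delta_{\mathbf a_j}\|$. So $g(z_j)$ changes by at most $Cp\|\Delta_{\mathbf a_j}\|$. The inner product changes by
$$\langle\mathbf c_j,g'(z_j')-g'(z_j)\rangle+\langle\Delta_{\mathbf c_j},g'(z_j')\rangle,$$
which is at most $Cp^2\|\mathbf c\|_\infty\|\Delta_{\mathbf a_j}\|+Cp\|\Delta_{\mathbf c_j}\|$ in absolute value. Summing squares proves the first inequality, and integrating proves the second.

Next, $\|\nabla f_Z(x)\|^2\le1+Cp^2m^{-1}\sum_j\|\mathbf c_j\|_\infty^2$ and $\mathbb E\exp(\|\mathbf c_j\|_\infty^2/8)\le\sqrt2\,p$. The bound on $H$ follows from Markov's inequality and a union bound over $j$. The gradient bound follows from Jensen's inequality over $j$ and Markov's inequality. ∎

The next lemma adapts the reference-point argument of Ji and Telgarsky [12] to a moving center. It is deterministic, so the reference point may depend on all the centers.

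**Lemma A.3 (Descent around moving centers).** *Let $\mathcal L_t$ be the average loss on a subsample $S_t$. Given points $Z_t$, let $\Delta_0=0$ and $\Delta_{t+1}=\Delta_t-\eta\nabla\mathcal L_t(Z_t+\Delta_t)$. Let $R\ge1$ and $\|\Delta^*\|\le R$, and put*
$$\ell_t^*=\max_{(x,y)\in S}\ell\big(y[f_{Z_t}(x)+\langle\nabla f_{Z_t}(x),\Delta^*\rangle]-1\big).$$
*Assume that:*

*(i) $20H(Z_t)R^2\le1$ for all $t<T$;*

*(ii) $\eta\|\nabla\mathcal L_t(\Theta)\|^2\le\mathcal L_t(\Theta)$ whenever $t<T$ and $\|\Theta-Z_t\|\le3R$;*

*(iii) $2\eta\sum_{t<T}\ell_t^*\le R^2$.*

*Then $\|\Delta_t\|\le3R$ for all $t\le T$, and $\eta\sum_{t<T}\mathcal L_t(Z_t+\Delta_t)\le2R^2$.*

*Given (i), condition (ii) holds if $\eta(1+\sup_x\|\nabla f_{Z_t}(x)\|)^2\le1$ for all $t<T$.*

*Proof.* Suppose $\|\Delta_t\|\le3R$, and write $\Theta=Z_t+\Delta_t$. By Lemma A.2, the quantities $f_\Theta+\langle\nabla f_\Theta,\Delta^*-\Delta_t\rangle$ and $f_{Z_t}+\langle\nabla f_{Z_t},\Delta^*\rangle$ differ by at most $(9/2+12)H(Z_t)R^2\le1$. Since $\ell$ is convex and decreasing,
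$$\langle\nabla\mathcal L_t(\Theta),\Delta^*-\Delta_t\rangle\le\ell_t^*-\mathcal L_t(\Theta).$$
Together with (ii), this gives
$$\|\Delta_{t+1}-\Delta^*\|^2\le\|\Delta_t-\Delta^*\|^2+2\eta\ell_t^*-\eta\mathcal L_t(\Theta).$$
Summing yields $\|\Delta_{t+1}-\Delta^*\|^2\le2R^2$, which closes the induction. The same sum bounds the cumulative loss. The last claim follows from $3H(Z_t)R\le1$ and $(\ell')^2\le\ell$. ∎

## B Proofs for the NTK Margin

Let $K_m(x,x')=\langle\nabla f_0(x),\nabla f_0(x')\rangle$ and $K=\mathbb EK_m$. For a standard Gaussian vector $\mathbf a\in\mathbb R^{dp}$, put $z=\mathbf a\cdot u(x)$ and $z'=\mathbf a\cdot u(x')$. Then
$$K(x,x')=\mathbb E\langle g(z),g(z')\rangle+\langle u(x),u(x')\rangle\,\mathbb E\langle g'(z),g'(z')\rangle.\tag2$$
Since $K_m$ averages $m$ independent terms of second moment $O(p^4)$,
$$\mathbb E\big(K_m(x,x')-K(x,x')\big)^2\le Cp^4/m.\tag3$$

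**Lemma B.1 (Size of the kernel).** *We have $K(x,x)\asymp p^2$. If $\|x-x'\|_\infty\ge h$, both terms of (2) are $O(1/p)$.*

*Proof.* The first claim follows from Lemma A.1 and $\|g'\|\le Cp$.

For the second, Lemma A.1 shows that the covariance of $(z,z')$ has eigenvalues in $[c,2]$. Its density $\varphi$ therefore satisfies
$$\varphi+|\partial_z\partial_{z'}\varphi|\le C\operatorname{sech}^2z\,\operatorname{sech}^2z'.$$
Integration by parts gives
$$\mathbb E\langle g'(z),g'(z')\rangle=\iint\langle g(z),g(z')\rangle\,\partial_z\partial_{z'}\varphi\,dz\,dz'.\tag4$$
So both terms are bounded by
$$C\sum_l\Big(\int g_l(z)\operatorname{sech}^2z\,dz\Big)^2=C\sum_l\Big(\int_{-1}^1b_l\Big)^2\le Cph^2.\qquad∎$$

**Lemma B.2 (Memorization).** *Let $m\ge p^{2k+7}$, and draw $N\le p^{k+3}$ inputs from $P$. With probability $1-O(1/p)$:*

*(a) the matrix of $K_m$ on these inputs together with $x^\circ$ is $\succeq cp^2I$;*

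*(b) the matrix of $K_m$ on the $N$ random inputs has norm at most $Cp^2+N/16$.*

*Proof.* Let $\mathrm{He}_r$ be the Hermite polynomials. Expand $g(s(x)\zeta)=\sum_r\hat g_r(x)\mathrm{He}_r(\zeta)/\sqrt{r!}$, with $\hat g_r(x)\in\mathbb R^p$. Mehler's formula and $\mathrm{He}_r'=r\mathrm{He}_{r-1}$ give
$$K(x,x')=\sum_{r\ge0}(1+r)\langle\hat g_r(x),\hat g_r(x')\rangle\,\rho(x,x')^r .$$
Each summand is a positive semidefinite kernel. Let $K^+$ be the sum over $r\ge r_0=\lfloor c_0p^2\rfloor$, so that $K\succeq K^+$.

Since $\sum_r\|\hat g_r(x)\|^2\le1$, the omitted terms contribute at most $r_0$ on the diagonal. For a small constant $c_0$, Lemma B.1 and Cauchy–Schwarz then give
$$K^+(x,x)\ge cp^2,\qquad|K^+(x,x')|\le Cp^2\rho(x,x')^{r_0}.$$

The probability that two of the $N+1$ points lie within sup-distance $p^{-2+1/d}$ is at most $Cp^{2k+7-2d}\le C/p$. Outside this event, Lemma A.1 gives $\rho^{r_0}\le\exp(-cp^{2/d})$ for every pair. Gershgorin's theorem yields $K\succeq cp^2I$.

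By (3), $\mathbb E\|K_m-K\|_F^2\le Cp^3$. So, with probability $1-O(1/p)$, the norm of $K_m-K$ is at most half of that lower bound. This proves (a).

For (b), Lemma B.1 shows that the off-diagonal part of $K$ has expected squared Frobenius norm at most $CN^2(p^{-2}+p^{4-d})\le CN^2/p$. Apply Markov's inequality. ∎

**A random contrast.** Take the boxes from (L), and make the following choices independently.

- For each coordinate $i$ and each distinct interval $I$ among the $I_{\alpha,i}$, choose uniformly a cell contained in $I$. Call its left endpoint $e_i(I)$.
- For each coordinate $i$, choose $\theta_i$ uniformly in $[0,1]$.

Define the points $X^\alpha$ and the contrast $D$ by
$$X_i^\alpha=e_i(I_{\alpha,i})+\theta_ih,\qquad Df=\sum_\alpha\nu_\alpha f(X^\alpha).$$
The family $X=(X^\alpha)$ is independent of all other randomness. Each $X^\alpha$ is uniform on a sub-box holding a fraction $1-O(1/p)$ of the volume of $Q_\alpha$.

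If $Df_\Theta<0$, then $\nu_\alpha f_\Theta(X^\alpha)<0$ for some $\alpha$. By item 3 of (L), the error under $P_\pi$ therefore satisfies
$$\operatorname{err}(\Theta)\ge c\pi\Pr\nolimits_X(Df_\Theta<0).\tag5$$

Given $x'$, call coordinate $i$ a *hit* if $|X_i^\alpha-x_i'|<4h$ for some $\alpha$. Hits are independent across coordinates, and each has probability $O(1/p)$.

**Lemma B.3 (Properties of the contrast).**

*(a) If $x'$ has fewer than $k$ hits, then $Df=0$ for every $f$ of the form $f(x)=\Phi\big(s(x),\langle u(x),u(x')\rangle\big)$.*

*(b) Let $Z=(\mathbf a,\mathbf c)$ have independent centered Gaussian entries, of variance $V^a\ge1$ in $\mathbf a$ and $V^c>0$ in $\mathbf c$. Then $\Pr(Df_Z\le-\sqrt{V^c})\ge c_1$ for a constant $c_1>0$.*

*Proof.* (a) The points $X^\alpha$ share the offsets $\theta_i$, so $s(X^\alpha)$ does not depend on $\alpha$. Only the set $J$ of hits contributes to $\langle u(X^\alpha),u(x')\rangle$. For the realized $X$, this inner product is therefore a function of $(I_{\alpha,i})_{i\in J}$. Apply item 2 of (L).

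(b) Given $\mathbf a$ and $X$, the variable $Df_Z$ is $N(0,V^cU)$, where
$$U=\frac1m\sum_j\Big\|\sum_\alpha\nu_\alpha g(\mathbf a_j\cdot u(X^\alpha))\Big\|^2\in[0,1].$$
It suffices to show $\mathbb EU\ge c$, because then $\Pr(U\ge c/2)\ge c/2$.

Fix $X$, a neuron $j$, and one box, indexed by $1$. Consider the event that the entries of $\mathbf a_j/\sqrt{V^a}$ lie in $[1,2]$ on the support of $u(X^1)$, and are at most $-3d$ on the rest of the supports of the $u(X^\alpha)$. It constrains boundedly many entries, so it has probability at least $c$.

On this event $\mathbf a_j\cdot u(X^1)\ge1$. For $\alpha\ne1$ there is a coordinate $i$ in which $b(X^\alpha_i)$ and $b(X^1_i)$ have disjoint supports. Hence
$$\mathbf a_j\cdot u(X^\alpha)\le\sqrt{V^a/d}\,\big(2(d-1)-3d\big)\le-1.$$
The vector indexed by $1$ in the sum defining $U$ is thus orthogonal to all the others. That sum has norm at least $|\nu_1|/2$. ∎

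**Lemma B.4 (Cost of a $k$-way interaction).** *Let $m\ge p^{2k+7}$. With probability $1-O(p^{-1/2})$ over $\Theta_0$, for all $\Delta$,*
$$\mathbb E_X|\langle D\nabla f_0,\Delta\rangle|\le Cp^{-(k+1)/2}\|\Delta\| .$$

*Proof.* Fix $x'$. By Lemma B.3(a), $DK(\cdot,x')=0$ unless there are at least $k$ hits. By Lemma B.1, it is $O(1/p)$ unless all $d$ coordinates are hits, and it is always $O(p^2)$. Therefore
$$\mathbb E_X|DK(\cdot,x')|\le C(p^{-k-1}+p^{2-d})\le Cp^{-k-1}.$$

Let $D'$ be the contrast of an independent copy $X'$, acting on the second argument. By (3), the mean of $\mathbb E_{X,X'}|DD'(K_m-K)|$ is at most $Cp^2/\sqrt m\le Cp^{-k-3/2}$. So $\mathbb E_{X,X'}|DD'K_m|\le Cp^{-k-1}$ with the stated probability.

Finally, let $\varsigma(X)$ be the sign of $\langle D\nabla f_0,\Delta\rangle$. Then
$$\mathbb E_X|\langle D\nabla f_0,\Delta\rangle|\le\|\Delta\|\,\big\|\mathbb E_X[\varsigma D\nabla f_0]\big\|\le\|\Delta\|\big(\mathbb E_{X,X'}|DD'K_m|\big)^{1/2}.\qquad∎$$

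Define $\mathbf w^{\rm all}\in\mathbb R^p$ by $\mathbf w^{\rm all}_l=\operatorname{sign}\tau_l$. Let $\mathbf w^{\rm end}$ agree with it on the first four and last four indices and vanish elsewhere. Thus $\|\mathbf w^{\rm all}\|^2\le p$ and $\|\mathbf w^{\rm end}\|^2=8$.

**Lemma B.5 (A separating feature).** *There are an integer $r\le k+1$ and a polynomial $\psi$ on $\mathbb R^{dp}$, with Gaussian norms $\|\psi\|_{L^q}\le C_qp^{k/2}$ for all $q\ge2$, that have the following property.*

*Let $\mathbf a,\mathbf a'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $\varrho\in[0,1]$. For $V\ge1$ and $\mathbf w\in\{\mathbf w^{\rm all},\mathbf w^{\rm end}\}$, put*
$$E(x)=\mathbb E\big[\psi(\mathbf a)\,\langle\mathbf w,g(\sqrt V\,\mathbf a'\cdot u(x))\rangle\big].$$
*Then $|E(x)|\le C$. If $\mathbf w=\mathbf w^{\rm all}$ or $V\ge C\log^2p$, then also $yE(x)\ge\varrho^r$ whenever $yF(x)\ge2$.*

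*Proof.* Let $\bar\tau_l$ be $\tau_l$ clipped to $[-1,1]$, and put
$$F_p(x)=\sum_J\sum_{l\in[p]^J}F_J\big((\bar\tau_{l_i})_{i\in J}\big)\prod_{i\in J}b_{l_i}(x_i).$$
By (1) and uniform continuity, $\|F_p-F\|_\infty\le1$ for large $p$. The function $F_p$ is a homogeneous polynomial of degree $k$ in the entries of $u(x)$.

Let $r$ be the odd member of $\{k,k+1\}$. If $r=k+1$, choose a factor $u_{i,l}$ in each monomial, and multiply that monomial by $\sqrt d\sum_{|l'-l|\le3}u_{i,l'}$. This multiplier equals $1$ whenever $u_{i,l}(x)\ne0$. In either case $F_p(x)=\Pi(u(x))$, where $\Pi$ is homogeneous of degree $r$ and has $O(p^k)$ monomials with bounded coefficients.

Obtain $\psi_0$ from $\Pi$ by replacing each power $u_{i,l}^{\,j}$ with $\mathrm{He}_j(a_{i,l})$. Orthogonality gives $\|\psi_0\|_{L^2}^2\le Cp^k$. Gaussian hypercontractivity [17] gives $\|\psi_0\|_{L^q}\le(q-1)^{r/2}\|\psi_0\|_{L^2}$.

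Write $s=s(x)$ and $\zeta=\mathbf a'\cdot u(x)/s$. A Gaussian change of mean gives
$$\mathbb E\big[\psi_0(\mathbf a)e^{\lambda\zeta-\lambda^2/2}\big]=\mathbb E\,\psi_0\big(\mathbf a+\lambda\varrho u(x)/s\big)=(\lambda\varrho/s)^rF_p(x).$$
Hence $\mathbb E[\psi_0(\mathbf a)\mid\zeta]=(\varrho/s)^rF_p(x)\mathrm{He}_r(\zeta)$.

The number $\kappa=\mathbb E[\mathrm{He}_r(\zeta)\operatorname{sign}\zeta]$ is a positive multiple of $\mathrm{He}_{r-1}(0)$, which is nonzero because $r$ is odd. Put $\psi=2\psi_0/\kappa$ and $\chi=\langle\mathbf w,g\rangle$. Then
$$E(x)=\frac2\kappa\Big(\frac\varrho s\Big)^rF_p(x)\;\mathbb E\big[\mathrm{He}_r(\zeta)\chi(\sqrt Vs\zeta)\big].$$
Since $|\chi|\le1$, we get $|E(x)|\le C$.

By (1), $\chi(z)=\operatorname{sign}z$ for $|z|\ge z_0$, where $z_0=O(1/p)$ for $\mathbf w^{\rm all}$ and $z_0=\log p$ for $\mathbf w^{\rm end}$. The last expectation is therefore $\kappa+O(z_0/\sqrt V)$. Under the stated conditions, its ratio to $\kappa$ is at least $1/2$. Finally, $s\le1$, and $yF_p(x)\ge1$ whenever $yF(x)\ge2$. ∎

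**Proof of Theorem 4.1.** Part (b) follows from Lemma B.2(a), since any labels can be interpolated by a vector of norm at most $C\sqrt n/p$.

For the upper bound in (a), suppose that a unit vector $\Delta$ has margin $\gamma'$. By item 3 of (L), $\langle D\nabla f_0,\Delta\rangle\ge\gamma'$ for almost every $X$. Lemma B.4 gives $\gamma'\le Cp^{-(k+1)/2}$.

For the lower bound, let $\Delta^\circ$ have zero $\mathbf a$-block and $\mathbf c_j$-blocks $\psi(\mathbf a_j)\mathbf w^{\rm all}/\sqrt m$, where the $\mathbf a_j$ are the initial weights. Then
$$M(x):=\langle\nabla f_0(x),\Delta^\circ\rangle=\frac1m\sum_j\psi(\mathbf a_j)\big\langle\mathbf w^{\rm all},g(\mathbf a_j\cdot u(x))\big\rangle .$$
Lemma B.5, with $\varrho=V=1$, gives $y\,\mathbb EM(x)\ge1$ whenever $yF(x)\ge2$. By the Marcinkiewicz–Zygmund and Markov inequalities,
$$\Pr\big(|M(x)-\mathbb EM(x)|>1/4\big)\le C_q(p^k/m)^{q/2}\le C_qp^{-q}.$$

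The Lipschitz constant of $M$ is at most $Cp^2m^{-1}\sum_j|\psi(\mathbf a_j)|\|\mathbf a_j\|$, whose mean is $O(p^{(k+5)/2})$. It is thus at most $p^{k+4}$ with probability $1-O(1/p)$. Take nets of mesh $p^{-k-4}/4$ in the sets $\{F\ge2\}$ and $\{F\le-2\}$, and apply a union bound with $q=d(k+4)+1$. Also apply Chebyshev's inequality to $m^{-1}\sum_j\psi(\mathbf a_j)^2$. With probability $1-O(1/p)$, we obtain
$$\|\Delta^\circ\|^2\le Cp^{k+1},\qquad yM(x)\ge\tfrac12\ \text{ whenever }yF(x)\ge2.\tag6$$
This proves (a). ∎

## C Proofs for Generalization

**Proof of Theorem 4.2.** Put $\lambda=\log(pT)$ and $\omega=(1+\pi n)\lambda^2/p^{k+3}$. By hypothesis, $\omega$ is at most a small constant.

Let $N$ be the number of sample points drawn from the component $P$. With probability at least $1/2$ we have $N\le2\pi n$, and this is certain when $\pi=1$. Condition on any such choice of components. In particular $N\le p^{k+3}$.

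Given the first layer, $f_0(x)$ is a centered Gaussian of variance at most $1$. So, with probability $1-O(p^{-1/2})$, the following all hold:

- the conclusions of Lemma A.2 with $\beta=1/p$, and of Lemmas B.2 and B.4;
- $|f_0|\le\lambda$ at the $N$ random inputs and at $x^\circ$.

We work on this event.

*Step 1: the iterates stay close to $\Theta_0$.* By Lemma B.2(a), there is $\Delta^*$ with $y[f_0(x)+\langle\nabla f_0(x),\Delta^*\rangle]=\lambda$ on $S$ and $\|\Delta^*\|\le C\lambda\sqrt{N+1}/p$. We apply Lemma A.3 with
$$Z_t=\Theta_0,\qquad R=1+C\sqrt\omega\,p^{(k+1)/2}.$$
Write $H=H(\Theta_0)$. Condition (i) holds because $HR^2\le Cp^{k+3}\sqrt{\log m/m}\le C\sqrt{\log p/p}$. Condition (iii) holds because $\ell_t^*\le e/(pT)$ and $\eta\le1$. If $\eta\le(p\log p)^{-2}$, condition (ii) follows from the gradient bound in Lemma A.2.

For the larger step sizes, let $\mathbf J(\Theta)$ be the Jacobian of the $n$ sample outputs. On the ball of radius $3R$, Lemmas A.2 and B.2(b) give
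$$\frac{\|\mathbf J(\Theta)\|^2}n\le2\Big(\frac{Cp^2}n+\frac1{16}\Big)+18H^2R^2\le\frac{C'p^2}n+\frac12 .$$
Since $\|\nabla\mathcal L_S\|^2\le n^{-1}\|\mathbf J\|^2\mathcal L_S$, condition (ii) holds for $\eta\le\min\{1,n/(2C'p^2)\}$.

In both cases, $\|\Theta_t-\Theta_0\|\le3R$ for all $t\le T$.

*Step 2: no network in this ball has learned the interaction.* By Lemmas B.4 and A.2, every $\Theta$ in the ball satisfies
$$\mathbb E_X|D(f_\Theta-f_0)|\le CRp^{-(k+1)/2}+\tfrac92HR^2\le C\sqrt\omega+C\sqrt{\log p/p}=:\varepsilon_0.\tag7$$
Let $Y=\Pr_X(Df_0\le-1)$. By Markov's inequality, $\Pr_X(Df_{\Theta_t}<0)\ge Y-\varepsilon_0$ for all $t\le T$.

Lemma B.3(b) gives $\mathbb EY\ge c_1$, so $Y\ge c_1/2$ with probability at least $c_1/2$. For small $\omega$ and large $p$ we have $\varepsilon_0\le c_1/4$. The first claim now follows from (5).

*Step 3: the checkerboard.* Here $P$ is the mixture, with weights $|\nu_\alpha|$, of the uniform distributions on the labelled boxes. Nonnegativity of $\ell$, Jensen's inequality and (7) give
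$$\mathcal L(\Theta_t)\ge(1-C/p)\,\ell(\mathbb E_XDf_{\Theta_t})\ge(1-C/p)\,\ell(\mathbb E_XDf_0+\varepsilon_0).$$
The covariance of $f_0$ is the first term of (2), which is at most $1$. Lemma B.1 therefore gives $\mathbb E(\mathbb E_XDf_0)^2\le C/p+Cp^{-d}$. When $\omega\to0$, the right-hand side of the display tends to $\log2$ in probability. ∎

For the upper bound we use the following consequence of [13, Theorem 1]. Let $\mathcal F$ be a class of functions bounded by $A\ge1$, whose Rademacher complexity on every set of $n$ inputs is at most $A/\sqrt n$. With probability at least $1-\beta$, the logistic risks of all $f\in\mathcal F$ satisfy
$$\mathcal L(f)\lesssim\mathcal L_S(f)+\frac{A^2\log^3n+A\log(1/\beta)}n.\tag8$$

**Proof of Theorem 4.3.** With probability $1-O(1/p)$, we have (6), the conclusions of Lemma A.2 with $\beta=1/p$, and
$$|f_0|\le\Lambda\ \text{ on }S,\qquad\mathbb E_x(|f_0(x)|-\Lambda)_+\le1/n .$$
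The last two statements follow from Gaussian tails and Markov's inequality.

Apply Lemma A.3 with $Z_t=\Theta_0$, $\Delta^*=6\Lambda\Delta^\circ$ and $R^2=C\Lambda^2p^{k+1}$. The width assumption gives (i), and the step size gives (ii). Condition (iii) holds because $\ell_t^*\le\ell(2\Lambda-1)\le1/T$. Hence $\|\Theta_t-\Theta_0\|\le3R$ and
$$\frac1T\sum_{t<T}\mathcal L_S(\Theta_t)\le\frac{2R^2}{\eta T}.$$

Let $\bar f_0$ be $f_0$ clipped to $[-\Lambda,\Lambda]$, and let $\mathcal F=\{\bar f_0+\langle\nabla f_0,\Delta\rangle:\|\Delta\|\le3R\}$. This class does not depend on $S$. It satisfies the hypotheses of (8) with
$$A=\Lambda+CRp\sqrt{\log p}\lesssim\Lambda^{3/2}p^{(k+3)/2}.$$

By Lemma A.2, each $f_{\Theta_t}$ differs from a member of $\mathcal F$ by at most $1+(|f_0|-\Lambda)_+$ pointwise. The loss is $1$-Lipschitz and satisfies $\ell(z-1)\le e\,\ell(z)$. So (8), with $\beta=1/p$, gives
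$$\mathcal L(\Theta_t)\lesssim\mathcal L_S(\Theta_t)+\Lambda^6p^{k+3}/n$$
for all $t<T$. Averaging over $t$ completes the proof. ∎

## D Proofs for DP-GD

Define the noise path and the drift by
$$Z_t=(\mathbf a^t,\mathbf c^t)=\Theta_0-\eta\sum_{t'<t}\xi_{t'},\qquad\Delta_t=\Theta_t-Z_t .$$
The noise path is independent of $S$, and its neurons are independent and identically distributed. Its entries have variances
$$V_t^a=1+G^2t\eta^2\sigma^2,\qquad V_t^c=1+t\eta^2\sigma^2 .$$

**Proof of Theorem 4.4.**

*Privacy.* After dividing the $\mathbf a$-block by $G$, the averaged clipped gradient has sensitivity at most $2\sqrt2/n$, and the noise is $N(0,\sigma^2I)$. By the Gaussian mechanism and composition rules of [15], the trajectory is $(\lambda,4\lambda\mu^2)$-Rényi DP for every $\lambda>1$. By the conversion in [15], it is $(4\lambda\mu^2+\log(1/\delta)/(\lambda-1),\delta)$-DP. For $\lambda=1+2\log(1/\delta)/\epsilon$, the first parameter is at most $\epsilon$.

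*The reference point.* Our choices give $\eta T\in[n\mu/2,n\mu]$. Thus $V_t^c\le2$ and $V_t^a\ge G^2t/(4T)$. Consequently, there is $t_0$ with $1\le t_0\le C\Lambda^2T/G^2$ such that $V_t^a$ exceeds the threshold $C\log^2p$ of Lemma B.5 for all $t\ge t_0$.

Let $\mathcal T$ be the set of powers of two in $[1,T]$. Since $T\le p^2n^3$, we have $|\mathcal T|\le C\Lambda$. Define
$$\Psi_j=\sum_{t'\in\mathcal T}\psi\big(\mathbf a_j^{t'}/\sqrt{V_{t'}^a}\big),\qquad M_t(x)=\frac1m\sum_j\Psi_j\big\langle\mathbf w^{\rm end},g(\mathbf a_j^t\cdot u(x))\big\rangle .$$
Then $\|\Psi_j\|_{L^4}\le C\Lambda p^{k/2}$.

The normalized weights at times $t$ and $t'$ have cross-covariance $\varrho I$, where $\varrho\ge0$ and $\varrho^2=V^a_{\min(t,t')}/V^a_{\max(t,t')}$. For each $t\ge1$, some $t'\in\mathcal T$ satisfies $t'\le t<2t'$, and for that $t'$ we have $\varrho^2\ge1/2$. Lemma B.5 therefore gives $|\mathbb EM_t(x)|\le C\Lambda$ for all $t$, and
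$$y\,\mathbb EM_t(x)\ge2^{-r/2}\qquad\text{if }t\ge t_0\text{ and }yF(x)\ge2 .$$

Use Chebyshev's inequality, Gaussian tails, and a union bound over the $nT$ pairs of sample points and times. Since $m\ge(pn)^C$, with probability $1-O(1/n)$ the following hold for all $t<T$ and $(x,y)\in S$:
$$|M_t(x)-\mathbb EM_t(x)|\le2^{-r/2-1},\qquad|f_{Z_t}(x)|\le\Lambda,\qquad\frac1m\sum_j\Psi_j^2\le C\Lambda^2p^k .$$
We may also assume the conclusions of Lemma A.2 at every $Z_t$, with $\beta=1/(nT)$.

Let $\Delta^*$ have zero $\mathbf a$-block and $\mathbf c_j$-blocks $C_2\Lambda\Psi_j\mathbf w^{\rm end}/\sqrt m$, where $C_2=6\cdot2^{r/2}$. Then $\|\Delta^*\|^2\le C\Lambda^4p^k$ and $\langle\nabla f_{Z_t}(x),\Delta^*\rangle=C_2\Lambda M_t(x)$. It follows that
$$\ell_t^*\le C\Lambda^2\quad(t<t_0),\qquad\ell_t^*\le\ell(2\Lambda-1)\le1/n\quad(t\ge t_0).$$

*Optimization.* Apply Lemma A.3 to the recursion without clipping, with
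$$R^2=C\Lambda^4(p^k+\eta T/G^2).$$
The bounds on $\ell_t^*$ give (iii). Since $R^2\le C\Lambda^4n$, the width assumption gives (i). On each ball of radius $3R$ around $Z_t$,
$$\|\nabla f_\Theta(x)\|\le1+Cp\sqrt\Lambda\le G.$$
This gives (ii). It also shows that no gradient along this recursion would be clipped, so the recursion coincides with DP-GD. Therefore
$$\frac1T\sum_{t<T}\mathcal L_S(\Theta_t)\le\frac{2R^2}{\eta T}\lesssim\Lambda^4\Big(\frac{p^k}{n\mu}+\frac1{G^2}\Big).$$
The failure probability $O(1/n)$ is dominated by the right-hand side. So the expected average training error obeys the same bound.

*Generalization.* We use the standard exchange argument for private algorithms (see [16]). For a labelled point $z$, let $\phi(S,z)\in[0,1]$ be the expected fraction of the iterates trained on $S$ that misclassify $z$. Let $S'$ be $S$ with its first point replaced by $z$. Privacy gives $\phi(S,z)\le e^\epsilon\phi(S',z)+\delta$.

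Now average over $S$ and an independent draw $z$. The left side becomes the expected average test error, and $\mathbb E\phi(S',z)$ is the expected average training error. ∎

**Proof of Theorem 4.5.** All parameters except $m$ are fixed, and $o_P(1)$ refers to $m\to\infty$.

*Step 1: reduction to kernels.* For $t'<t$, put $z=\mathbf a_1^t\cdot u(x)$ and $z'=\mathbf a_1^{t'}\cdot u(x')$. By the law of large numbers, the blockwise inner products of $\nabla f_{Z_t}(x)$ and $\nabla f_{Z_{t'}}(x')$ converge to
$$K^c_{t,t'}(x,x')=\mathbb E\langle g(z),g(z')\rangle,$$
$$K^a_{t,t'}(x,x')=V^c_{t'}\,\langle u(x),u(x')\rangle\,\mathbb E\langle g'(z),g'(z')\rangle .$$

Clipping gives $\|\Delta_{t'}\|\le\eta T(G+1)$ for all $t'\le T$, and $H(Z_{t'})=o_P(1)$. Each block of $\Delta_t$ is $\eta/n$ times a sum of the corresponding blocks of $\nabla f_{\Theta_{t'}}(x')$, over $t'<t$ and sample inputs $x'$, with coefficients in $[-1,1]$. Lemma A.2 thus yields
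$$|D(f_{\Theta_t}-f_{Z_t})|\le W+o_P(1),$$
where
$$W=\frac\eta n\sum_{t'<t}\ \sum_{(x',y')\in S}\Big(|DK^a_{t,t'}(\cdot,x')|+|DK^c_{t,t'}(\cdot,x')|\Big).$$

*Step 2: bounds that are uniform in the noise level.* Clearly $|K^c_{t,t'}|\le1$. The correlation of $(z,z')$ lies in $[0,\rho]$, where $\rho=\rho(x,x')$. For $x\ne x'$, direct differentiation of its Gaussian density $\varphi$ gives
$$\iint|\partial_z\partial_{z'}\varphi|\le\frac C{\sqrt{V_t^aV_{t'}^a}\,(1-\rho^2)} .$$
Since $G\ge1$, we have $V^c_{t'}\le V^a_{t'}\le V^a_t$. Formula (4) and Lemma A.1 now give
$$|K^a_{t,t'}(x,x')|\le C\big(1+(p\|x-x'\|_\infty)^{-2}\big).$$

By Lemma B.3(a), both contrasts vanish unless $x'$ has at least $k$ hits, which has probability $O(p^{-k})$. The kernels are $O(1)$ at sup-distance at least $h$ from $x'$. The singular part is integrable because $d\ge3$:
$$\mathbb E_X\Big[(p\|X^\alpha-x'\|_\infty)^{-2}\,\mathbf 1\{\|X^\alpha-x'\|_\infty<h\}\Big]\le Cp^{-d}.$$
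So each summand in $W$ has $X$-expectation at most $Cp^{-k}$.

*Step 3: the noise dominates.* Outside an event of probability $Cp^{-k}$, the copies of $x^\circ$ contribute nothing to $W$. The other sample points contribute at most $C\pi\eta tp^{-k}$ in expectation. On the other hand,
$$\sqrt{V_t^c}\ge\eta\sigma\sqrt t\ge\frac{\eta t}{n\mu}.$$
If the constant in the hypothesis is small enough, Markov's inequality gives
$$\Pr\Big(W\ge\tfrac12\sqrt{V_t^c}\Big)\le Cp^{-k}+C\pi n\mu p^{-k}\le c_1/2 .$$
By Lemma B.3(b), $\Pr(Df_{Z_t}\le-\sqrt{V_t^c})\ge c_1$. Hence $\liminf_{m\to\infty}\Pr(Df_{\Theta_t}<0)\ge c_1/2$, and (5) completes the proof. ∎
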